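# Exact Equilibria Can Need Unbounded Memory Beyond the Common Belief in Infinite Horizon Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured perfect Bayesian equilibrium (SPBE) of a dynamic game with private Markov types, the public history enters strategies only through a common belief. We ask how much public memory must be added to this belief for an exact equilibrium to exist. In the worst case the answer is of the order of the whole history. For every discount factor we give two constructions, each with two agents, one of whom has a private type that enters both rewards. The first is an open set of games with two types and two actions per agent, in which any deterministic memory must take at least $2^{t-1}$ values at time $t$. The second is a zero-sum repeated game with three static types, in which the same bound holds even for memory generated by public lotteries, although the belief takes only five values on the equilibrium path. Both bounds apply to all Nash equilibria. The second construction needs three types: every zero-sum game with one informed agent and two types has a stationary perfect Bayesian equilibrium, for suitable off-path beliefs, that uses only the belief and one random public bit as its public state.

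## I. Introduction

A finite discounted stochastic game with a publicly observed state has an equilibrium in which agents look only at the current state [18]. When agents have private types, the natural replacement for the state is the common belief about those types. This replacement is without loss in teams [3], and it underlies the sequential decompositions for games in [2], [4].

Sinha and Anastasopoulos [1] carry the approach to the infinite horizon. They show that every bounded solution of a single fixed-point equation on the belief space generates a perfect Bayesian equilibrium (PBE), which they call structured. They leave existence open.

The belief alone is known to be insufficient in some games. In bargaining, the seller may also need to remember the last price [7]. Maskin and Tirole give a nonexistence example with fixed types ([8], as reported in [5]). Closest to our work, Tang et al. [5], [6, Example 8] give a two-stage zero-sum game with no belief-based equilibrium, refuting a conjecture in [4]. There, two actions lead to the same posterior, and the uninformed agent must randomize differently after them. These examples leave open whether a finite memory added to the belief always suffices in the finite games of [1], at least for generic games or with public randomization.

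In zero-sum repeated games, the uninformed agent can play optimally by tracking a real vector of promised rewards [10], [11]. In the Markov example of [12], a two-state automaton is enough for a range of parameters. These are upper bounds on memory.

### Contributions

We prove three results, each for every discount factor $\delta\in(0,1)$. All concern two agents, of whom only one has private information.

1. There is an open set of games with two types and two actions per agent in which every Nash equilibrium has, at time $t$, $2^{t-1}$ histories of positive probability with the same belief and different mixed actions (Theorem 4). Openness refers to all rewards, transition probabilities and the prior. Hence neither genericity nor a finite deterministic memory restores existence.

2. There is a zero-sum repeated game with three static types in which the same bound survives arbitrary public lotteries with countably many outcomes (Theorem 7).

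3. In zero-sum games with two types, one random public bit suffices if off-path beliefs may be chosen freely (Theorem 9). So among zero-sum games with lotteries, the worst-case memory jumps from one bit to $\Theta(t)$ bits between two and three types.

The lower bounds concern exact equilibria and count memory values. They do not exclude real-valued memory of fixed dimension. In both constructions the private type enters both rewards.

Our method is to make the rewards telescope, as in reward shaping [16], whenever the uninformed agent's mixed actions obey a prescribed recursion. The informed agent can profit from any violation by splitting the belief [9]. At equilibrium the belief stays at an indifference point, as in [5], while the recursion records the history. To rule out lotteries we confine the recursion to a parabola, where no point is an average of others. The confinement uses a folding map like those in [14], [15]. Theorem 9 is a short application of the extreme-point argument of [13].

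Section II defines the model. Sections III and IV prove the two lower bounds, and Section V proves the upper bound. Section VI gives a numerical illustration.

## II. Model for Dynamic Game with Public Memory

We use a special case of the model of [1]. Agent 1 (she) privately observes a type $x_t\in\mathcal X$, with $x_1\sim Q_0$. Agent 2 (he) has no private information. They simultaneously choose public actions $a_t\in\mathcal A$ and $b_t\in\mathcal B$, and then $x_{t+1}\sim Q(\cdot\mid x_t,a_t,b_t)$. These three sets are finite. Agent $i$ maximizes
$$\mathbb E\sum_{t\ge1}\delta^{t-1}R^i(X_t,A_t,B_t),$$
and rewards are not observed. Types are *static* if they never change. The game is *zero-sum* if $R^2=-R^1$.

A *public memory* consists of countable sets $\mathcal M_t$ and a rule that produces a public value $m_t\in\mathcal M_t$ at the start of period $t$. It is *deterministic* if $m_t$ is a function of past actions and memory values. It is *randomized* if $m_t$ is drawn from a distribution determined by them.

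The public history is $h=(m_{1:t},a_{1:t-1},b_{1:t-1})$. Strategies and deviations may use everything an agent has observed. Given a strategy profile, $h$ is *reached* if it has positive probability. The common belief $\pi_h$ is then the law of $X_t$ given $h$.

A Nash equilibrium is *structured with memory* $(\mathcal M_t)$ if there are maps $\theta_t^1,\theta_t^2$ such that, at every reached history,
$$A_t\sim\theta^1_t[\pi_h,m_t](\cdot\mid x_t),\qquad B_t\sim\theta^2_t[\pi_h,m_t].$$
The maps may depend on time, the memory need not be updated recursively, and play at unreached histories is unrestricted. An SPBE is structured with $|\mathcal M_t|=1$.

We use two standard facts about a Nash equilibrium at a reached history $h$. Let $v_h(x)$ be the best reward-to-go of agent 1 with current type $x$ against agent 2's strategy.

- Neither agent gains by deviating from $h$ onward. Thus the continuation is a Nash equilibrium for the prior $\pi_h$, with agent 1's earlier types acting as private randomization. Her reward-to-go is $\sum_x\pi_h(x)v_h(x)$.
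- Each action that agent 2 uses at $h$ gives him his equilibrium reward-to-go. If $(x,a)$ has positive probability at $h$, then $a$ attains $v_h(x)$.

## III. Deterministic Memory

A deterministic memory adds no information. In this section public histories are therefore action histories.

### A. The Reference Game

Let $x,a,b\in\{-1,1\}$, and identify a belief with its mean $p=\mathbb EX$. We call $b=1$ *wait* and $b=-1$ *stop*. These are only names, since the game continues after either action. Put
$$\phi(x,a)=\frac{2x-a}{8},\qquad \bar v=-\frac16\Big(1-\frac\delta{16}\Big).$$

In the reference game $\Gamma^\circ$, the prior has mean $-1/4$. The next type has mean $\phi(x,a)$ after a wait and mean $1/6$ after a stop. The rewards are $R^1=-R^2=r$, where
$$r(x,a,1)=x-\frac\delta4\,a\,\phi(x,a),\qquad r(x,a,-1)=-x+\frac\delta{16}\phi(x,a)-\delta\bar v. \tag{1}$$

We describe a mixed action of agent 2 by its mean $y$. On $I=[-\frac12,1]$ define
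$$f_a(y)=\frac a4-\frac{1-y}{16(1+y)}. \tag{2}$$
Then $f_1(I)=[\frac1{16},\frac14]$, $f_{-1}(I)=[-\frac7{16},-\frac14]$, and $\frac1{32}\le f_a'\le\frac12$. Direct substitution gives, for $y\in I$ and any real $y'$,
$$\frac{1+y}2\big[r(x,a,1)+\delta y'\phi(x,a)\big]+\frac{1-y}2\big[r(x,a,-1)+\delta\bar v\big]
=yx+\delta\,\frac{1+y}2\,\phi(x,a)\big(y'-f_a(y)\big). \tag{3}$$

Write $\mathbf 1_a$ for the indicator that agent 1 plays $a$. For a law $\mu$ of $(X,A)$, let $\psi_a(\mu)=\mathbb E_\mu[\phi\mathbf 1_a]$. This is the probability of $a$ times the belief after $(a,\text{wait})$. If $X$ has mean $p$ under $\mu$ and $y'=y'_a$, the average of (3) is
$$yp+\delta\,\frac{1+y}2\sum_a\psi_a(\mu)\big(y'_a-f_a(y)\big). \tag{4}$$

The functions $1,\ x,\ \phi\mathbf 1_1,\ \phi\mathbf 1_{-1}$ form a basis of the functions of $(x,a)$. Hence $\mu$ is an affine function of $(p,\psi_1,\psi_{-1})$. For $|p|\le\frac12$, the law with $\psi_1=\psi_{-1}=0$ is
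$$\mu^p(x,a)=\Big(\frac12+ap\Big)\frac{2+ax}4 .$$

**Lemma 1.** *The following hold in $\Gamma^\circ$.*

*(a) At belief $1/6$, agent 1 secures $\bar v$ by always playing $-1$. If agent 2 always stops, her expected total reward with initial type $x$ and first action $a$ is at most $-x+\delta\phi(x,a)/16$.*

*(b) For each $y\in I$, agent 2 has a strategy $\tau_y$ that holds each initial type $x$ to at most $yx$.*

*(c) At any belief with $|p|\le\frac12$, agent 1 has a strategy that earns at least $yp$ against every strategy whose first mean action is $y\in[-1,1]$.*

*Proof.* (a) Since $\phi(1/6,-1)=1/6$, always playing $-1$ keeps the belief at $1/6$. A stop then pays $(1-\delta)\bar v<0$ in expectation, and a wait pays $1/6+\delta/24$. If agent 2 always stops, all types after the first have mean $1/6$, and $-1$ is the best action of each. The periods after the first are then worth at most $\delta\bar v$.

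(b) He starts with mean action $y$ and replaces $y$ by $f_a(y)$ after $(a,\text{wait})$. After his first stop he stops forever. By (a) and (3), the bounded function $yx$ solves agent 1's Bellman equation before the first stop.

(c) She uses $\mu^p$. After a wait the belief is $0$, and she uses $\mu^0$ from then on. After the first stop she follows (a). Count the secured continuation $\delta\bar v$ as part of the stopping period's reward. The first period then contributes $yp$, and each later period up to the first stop contributes $0$. ∎

### B. Equilibria of Nearby Games

Let $\Gamma$ be any game whose entries of $R^1,R^2,Q,Q_0$ are within $\varepsilon$ of those of $\Gamma^\circ$. It need not be zero-sum. Constants in $O(\varepsilon)$ depend only on $\delta$, and $\varepsilon$ is small in terms of $\delta$.

Fix a Nash equilibrium of $\Gamma$, and let $y_h$ be agent 2's mean action at $h$. At a reached $h$, let $p_h$ be the belief, $\mu_h$ the law of $(X_t,A_t)$, and $U_h,W_h$ the rewards-to-go of agents 1 and 2.

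Under a fixed strategy profile and initial belief, the two games can be coupled so that their first $t$ periods differ with probability $O(t\varepsilon)$. Discounted rewards therefore differ by $O(\varepsilon)$. Let $(\sigma_h,\tau_h)$ be the continuation strategies, and let $J^\circ$ denote agent 1's reward in $\Gamma^\circ$ from belief $p_h$. We obtain $W_h=-U_h+O(\varepsilon)$ and
$$J^\circ(\sigma,\tau_h)-O(\varepsilon)\le U_h\le J^\circ(\sigma_h,\tau)+O(\varepsilon)\qquad\text{for all }\sigma,\tau. \tag{5}$$

**Lemma 2.** *After the first stop, both agents almost surely play $-1$ forever.*

*Proof.* By (5) and Lemma 1(a), $U_h=\bar v+O(\varepsilon)$ at every reached $h$ with $p_h=1/6+O(\varepsilon)$. This includes every reached $h$ that ends with a stop. Fix such an $h$. Taking $\tau$ to be "always stop" in (5) gives
$$U_h\le\bar v-\frac\delta{64}\,\mu_h(A=1)+O(\varepsilon),$$
so $\mu_h(A=1)=O(\varepsilon)$.

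Suppose agent 2 waits at $h$ with positive probability. Then $(h,-1,\text{wait})$ is reached and has belief $1/6+O(\varepsilon)$. Waiting therefore gives him
$$-\Big(\frac16+\frac\delta{24}+\delta\bar v\Big)+O(\varepsilon)\le-\bar v-\frac16+O(\varepsilon)<W_h,$$
a contradiction. So he stops.

Suppose some pair $(x,1)$ has positive probability at $h$. Then both histories $(h,a,\text{stop})$ are reached. At each of them, the law of the next type given $x$ is within $O(\varepsilon)$ of the belief. Type $x$ thus has continuation value $\bar v+O(\varepsilon)$ after either action. Her current reward from $-1$ is larger by $\delta/64+O(\varepsilon)$, again a contradiction. ∎

We identify a word $w$ over $\{-1,1\}$ with the history in which agent 1 has played $w$ and agent 2 has always waited.

**Lemma 3.** *Every word $w$ is reached, and $y_w\in I$. Moreover $y_\emptyset=1-O(\varepsilon)$, and*
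$$y_{wa}=f_a(y_w)+O(\varepsilon),\quad \mu_w=\mu^{p_w}+O(\varepsilon),\quad p_{wa}=O(\varepsilon),\quad U_w=y_wp_w+O(\varepsilon).$$

*Proof.* Lemma 1(b),(c) and (5) give $y_\emptyset p_\emptyset\le p_\emptyset+O(\varepsilon)$. Since $p_\emptyset=-1/4+O(\varepsilon)$, we have $y_\emptyset=1-O(\varepsilon)$.

We proceed by induction. The hypothesis is only that $w$ is reached and $y_w\in I$, so errors do not accumulate. Since $|\phi|\le3/8$, we have $|p_w|\le2/5$, and all entries of $\mu^{p_w}$ are at least $1/40$. Lemma 1(b),(c) and (5) give $U_w=y_wp_w+O(\varepsilon)$.

First let agent 1 deviate. There is an absolute constant $\xi_0>0$ such that, for either $a$ and either sign, some law $\mu$ has mean $p_w$, $\psi_a=\pm\xi_0$ and $\psi_{-a}=0$. She uses this law, and then follows Lemma 1(c) after a wait and Lemma 1(a) after a stop. By (4), her reward in $\Gamma^\circ$ is at least
$$y_wp_w\pm\delta\,\frac{1+y_w}2\,\xi_0\big(y_{wa}-f_a(y_w)\big).$$
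As $(1+y_w)/2\ge1/4$, (5) gives $y_{wa}=f_a(y_w)+O(\varepsilon)$. In particular $y_{wa}\in I$.

Now let agent 2 deviate. He plays $y_w$, stops forever after a stop, and uses $\tau_{y'_a}$ after $(a,\text{wait})$, where
$$y'_a=f_a(y_w)-\tfrac1{16}\operatorname{sgn}\psi_a(\mu_w)\in I.$$
By (4), this holds agent 1 to $y_wp_w-\frac\delta{64}\sum_a|\psi_a(\mu_w)|$ in $\Gamma^\circ$. Hence (5) gives $\psi_a(\mu_w)=O(\varepsilon)$. It follows that $\mu_w=\mu^{p_w}+O(\varepsilon)$, that $wa$ is reached, and that $p_{wa}=O(\varepsilon)$. ∎

### C. Lower Bound Result

Lemma 3 still allows the history to be encoded in very small changes of the belief. The next theorem excludes this.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that every Nash equilibrium of every game within $\varepsilon$ of $\Gamma^\circ$ has the following properties.*

*(i) All nonempty words are reached and have exactly the same belief.*

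*(ii) Agent 2 uses different mixed actions at any two distinct words of equal length.*

*Consequently, an equilibrium that is structured with deterministic memory has $|\mathcal M_t|\ge2^{t-1}$ for all $t$.*

*Remark.* These games have no SPBE under any rule for off-path beliefs. Since every bounded solution of the fixed-point equation of [1] generates an SPBE [1, Theorem 5], that equation has no bounded solution on this open set.

*Proof.* Words denoted $w,w'$ are nonempty throughout. By Lemma 3, $|y_w|<1/2$ and $\mu_w=\mu^0+O(\varepsilon)$, while $p_w,U_w,W_w=O(\varepsilon)$. So both agents mix fully. We derive (i) from agent 2's indifference and (ii) from agent 1's.

Let $\tilde\phi(x,a)=\phi(x,a)+O(\varepsilon)$ be the mean of the next type in $\Gamma$ after a wait. Let $G^i(x,a)$ be agent $i$'s total reward in $\Gamma$ when type $x$ plays $a$, agent 2 stops, and both play $-1$ thereafter. By Lemma 2, this is the equilibrium reward from a first stop at any word. We have
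$$G^1=-x+\delta\phi/16+O(\varepsilon),\qquad G^2=-G^1+O(\varepsilon).$$

*Part 1.* Agent 2's indifference gives
$$W_w=\mathbb E_{\mu_w}G^2,\qquad W_w=\mathbb E_{\mu_w}R^2(X,A,1)+\delta\sum_a\mu_w(a)W_{wa}. \tag{6}$$
For a bounded family $(g_w)$, write $[g]=\sup_{w,w'}|g_w-g_{w'}|$, using the maximum norm for vectors.

Put $\tilde\psi_{a,w}=\mathbb E_{\mu_w}[\tilde\phi\mathbf 1_a]$. Bayes' rule gives $\tilde\psi_{a,w}=\mu_w(a)p_{wa}$, so
$$[\tilde\psi_a]\le\big(\tfrac12+O(\varepsilon)\big)[p]+O(\varepsilon)[\mu].$$
The functions $1,x,\tilde\phi\mathbf 1_1,\tilde\phi\mathbf 1_{-1}$ are within $O(\varepsilon)$ of a fixed basis. Hence $[\mu]\le C([p]+\sum_a[\tilde\psi_a])$ for an absolute constant $C$. Together these bounds give
$$[\mu]=O([p]),\qquad[\tilde\psi_a]\le\big(\tfrac12+O(\varepsilon)\big)[p].$$

Expand $G^2$ and $R^2(\cdot,\cdot,1)$ in the perturbed basis. Up to $O(\varepsilon)$, their coefficients of $x$ are $1$ and $-1$. Their coefficients of $\tilde\phi\mathbf 1_a$ are $-\delta/16$ and $\delta a/4$. No coefficient depends on $w$.

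The first equation of (6) therefore gives
$$[p]\le[W]+\big(\tfrac1{16}+O(\varepsilon)\big)[p].$$
The last sum in (6) varies by at most $[W]+O(\varepsilon)[\mu]$. Adding the two equations gives
$$2[W]\le\big(\tfrac14+O(\varepsilon)\big)[p]+[W].$$
Thus $[p]\le(\frac5{16}+O(\varepsilon))[p]$, and so $[p]=0$.

*Part 2.* Write $v_w(x)=u_w+k_wx$. The slopes $k_w$ are bounded, and $u_w=U_w-k_wp_w=O(\varepsilon)$. Put $\rho_w=(1+y_w)/2$. Every pair $(x,a)$ has positive probability, so
$$u_w+k_wx=(1-\rho_w)G^1(x,a)+\rho_w\big[R^1(x,a,1)+\delta u_{wa}+\delta k_{wa}\tilde\phi(x,a)\big].$$
Let $\eta_{wa}=k_{wa}-f_a(y_w)$. By (3), the last equation becomes
$$u_w+(k_w-y_w)x-\delta\rho_w\eta_{wa}\phi(x,a)=\delta\rho_wu_{wa}+e_{x,a}(y_w,k_{wa}). \tag{7}$$
Here $e_{x,a}$ is a polynomial of degree at most two, independent of $w$, with coefficients $O(\varepsilon)$. The left side is an expansion in the basis $1,x,\phi\mathbf 1_1,\phi\mathbf 1_{-1}$. The right side is $O(\varepsilon)$, so $\eta_{wa}=O(\varepsilon)$.

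Fix $w,w'$. Write $\|g\|=\sup_s|g_{ws}-g_{w's}|$, where $s$ ranges over all words including the empty one. Let $D=\max(\|y\|,\|k\|)$.

Averaging (7) under $\mu^0$ leaves only $u_w$ on the left. Taking differences gives $\|u\|\le\delta\|u\|+O(\varepsilon)D$, so $\|u\|=O(\varepsilon)D$.

The right side of (7) therefore changes by $O(\varepsilon)D$ between $ws$ and $w's$, and so does each coefficient on the left. Since $\rho\ge1/4$ and $\eta=O(\varepsilon)$, we get
$$\|k-y\|=O(\varepsilon)D,\qquad\eta_{wsa}-\eta_{w'sa}=O(\varepsilon)D.$$
In particular $D\le2\|y\|$, and
$$y_{wsa}-y_{w'sa}=f_a(y_{ws})-f_a(y_{w's})+O(\varepsilon)\|y\|. \tag{8}$$

Because $f'_a\le1/2$, (8) bounds the differences at nonempty suffixes by $\frac34\|y\|$. Hence $\|y\|=|y_w-y_{w'}|$. Because $f'_a\ge1/32$, (8) with $s$ empty now gives
$$|y_{wa}-y_{w'a}|\ge\tfrac1{64}|y_w-y_{w'}|.$$
By Lemma 3 and (2), the sign of $y_w$ is the last letter of $w$. Induction on the length proves (ii).

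Finally, the $2^{t-1}$ words of length $t-1$ share one belief and have different mixed actions. They must have different memory values. ∎

## IV. Randomized Memory with Static Types

A lottery can replace a mixed action by a random one with the same mean, and this can save memory (see Section VI). We now construct a game where it cannot.

### A. The Repeated Game

The type is static and lies in $\{1,2,3\}$. Put
$$e_1=(1,-1),\qquad e_2=(-1,-1),\qquad e_3=(0,2),$$
and identify a belief with $p=\mathbb Ee_X$. The uniform belief is $0$. The prior is $(\frac14,\frac14,\frac12)$, that is, $p^0=(0,\frac12)$.

Let $\ell=5N/(5N-1)$, with the integer $N\ge1$ so large that $\delta\ell^2<1$. For $c\in\mathcal C=\{-,0,+\}$, define maps of the plane by
$$f_\pm(s,z)=\Big(\frac{s\pm2}3,\ \frac{z\pm4s+4}9\Big),\qquad f_0(s,z)=\big(\ell|s|-1,\ \ell^2z-2\ell|s|+1\big). \tag{9}$$
The height above the parabola, $g(s,z)=z-s^2$, satisfies
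$$g\circ f_\pm=g/9,\qquad g\circ f_0=\ell^2g. \tag{10}$$

For a word $w$ over $\mathcal C$, let $f_w$ apply the maps in the order of its letters. By (9) and (10),
$$y^*_w:=f_w(0,0)=(s_w,s_w^2),\qquad |s_w|\le1.$$
If $w$ is nonempty then $s_w\ne0$. This is clear if $w$ ends in $\pm$. If it ends in $0$, the preceding value would have to be $\pm1/\ell$. But $1/\ell$ has a denominator divisible by $5$, and no $s_w$ does. So for nonempty $w$, the point $y^*_w$ is interior to the box $K=[-2,2]\times[0,2]$.

Agent 1 either *stalls*, by choosing some $c\in\mathcal C$, or *discloses*, by choosing one of $d_1,d_2,d_3$. Agent 2 chooses a point $Y=(S,Z)\in\{-2,0,2\}\times\{0,2\}$ and side bets $\beta\in\{-B,B\}^{\mathcal C}$. The game is zero-sum, with
$$R^1=\langle Y,e_x\rangle+\sum_{c\in\mathcal C}\beta_c\Big(\mathbf 1_{\{a=c\}}-\frac18\Big)-\begin{cases}\delta\langle f_a(Y),e_x\rangle&\text{if }a\in\mathcal C,\\ \delta V_x&\text{if }a=d_x,\\ L&\text{if }a=d_j,\ j\ne x.\end{cases} \tag{11}$$

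The constants are chosen in the following order. First,
$$V_x=\frac1{1-3\delta/8}\ \min_Y\Big\langle Y-\frac\delta8\sum_cf_c(Y),\ e_x\Big\rangle,$$
and we fix a minimizer $Y^x$. Next, $B$ exceeds the absolute value of every number
$$\beta^x_c=\delta\langle f_c(Y^x),e_x\rangle-\delta V_x.$$
Last, $L>\max_x\delta V_x$ is so large that a false disclosure gives a reward-to-go below $-5$, whatever follows. Note that $|\langle y,e_x\rangle|\le4$ on $K$.

If the type is known to be $x$, both agents can secure $V_x$ with stationary strategies.

- Agent 1 plays each stall with probability $1/8$ and $d_x$ otherwise. She earns at least $(1-\delta)V_x$ per period.
- Agent 2 plays $Y^x$, with side bets of mean $\beta^x$. The three stalls and $d_x$ then all pay $(1-\delta)V_x$, and false disclosures pay less.

### B. Bounds on the Reward-to-Go

A history is *open* if no disclosure has occurred. Its *word* is its sequence of stalls.

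For $y=(s,z)\in K$, agent 2 *plays* $y$ if he draws $S\in\{0,2\operatorname{sgn}s\}$ with mean $s$, $Z$ with mean $z$, and $\beta$ with mean zero. Then $\mathbb E|S|=|s|$, so $\mathbb Ef_c(Y)=f_c(y)$ for all $c$. A *plan* is a family $(y_w)$ in $K$. Under a plan he plays $y_w$ at open histories with word $w$. After a first disclosure $d_j$, he uses his stationary strategy for type $j$.

Let $\mathcal P$ be the set of beliefs that give each type probability at least $1/4$. It contains the prior and a neighborhood of the uniform belief. From $\pi\in\mathcal P$, agent 1 can induce any three posteriors $\nu_c\in\mathcal P$, each with probability $1/8$. To do so, type $x$ plays $c$ with probability $\nu_c(x)/(8\pi(x))\le1/4$, and otherwise plays $d_x$. Her strategy is *regular* if she acts in this way at every open history and uses her stationary strategy after disclosing. The chosen posteriors may depend on the public history.

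**Lemma 5.** *Let the initial belief be $p\in\mathcal P$, and let $O_t$ indicate that $A_1,\dots,A_t$ are all stalls. Under any public memory, agent 1's expected reward $J$ satisfies the following bounds.*

*(a) Against a plan, every strategy of agent 1 has*
$$J\le\langle y_\emptyset,p\rangle+\sum_{t\ge1}\delta^t\,\mathbb E\big[O_t\,\langle y_{A_{1:t}}-f_{A_t}(y_{A_{1:t-1}}),\,e_X\rangle\big]. \tag{12}$$
*The inequality is strict if her first disclosure is false with positive probability.*

*(b) Against every strategy of agent 2, a regular strategy with induced beliefs $P_t$ has*
$$J\ge\mathbb E\langle Y_1,p\rangle+\sum_{t\ge1}\delta^t\,\mathbb E\big[O_t\,\langle Y_{t+1}-f_{A_t}(Y_t),\,P_{t+1}\rangle\big]. \tag{13}$$

*Proof.* In both cases the side bets contribute zero in expectation at open histories. Apart from them, a stall at time $t$ pays $\langle Y_t-\delta f_{A_t}(Y_t),e_X\rangle$.

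A truthful first disclosure at time $t$, together with all later periods, is worth at most $\langle Y_t,e_X\rangle$ in (a) and at least this amount in (b). A false one is worth strictly less.

Sum over time, pairing the term $-\delta f_{A_t}(Y_t)$ with the next period's $Y_{t+1}$. In (a), replace agent 2's actions by their conditional means. In (b), replace $e_X$ by its conditional mean given the public history. This is valid because, given that history, agent 2's action and the lotteries carry no information about $X$. ∎

Suppose $p\in\{p^0,0\}$. The plan $y^*$ holds agent 1 to $0$. The regular strategy with all posteriors uniform earns at least $\mathbb E\langle Y_1,p\rangle\ge0$. So the value at both beliefs is $0$.

**Lemma 6.** *In any Nash equilibrium, under any public memory, the following holds at every reached open history. Each stall has probability $1/8$ and leads to the uniform belief, and any disclosure is truthful.*

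*Proof.* By induction, the history has belief $p^0$ or $0$. Agent 1's continuation strategy therefore earns at least $0$ against every strategy of agent 2. We restart time at this history.

Applying Lemma 5(a) to the plan $y^*$ shows that disclosure is truthful. If agent 2 adds first-period side bets of mean $\bar\beta$ to this plan, the bound becomes $\sum_c\bar\beta_c(\mathbb P(A_1=c)-\frac18)$. This must be nonnegative for every $\bar\beta\in[-B,B]^{\mathcal C}$. So each stall has probability $1/8$.

Fix a stall $c$ and an integer $n\ge1$. For $\xi\in\mathbb R^2$, modify $y^*$ by setting
$$y_{cw}=f_w(y^*_c+\xi)\qquad\text{for }|w|<n.$$
The finitely many points being changed are interior to $K$, so this is a plan for small $\xi$. Only the terms $t=1$ and $t=n+1$ of (12) can be nonzero.

To bound the latter, let $|w|=n$ and $\ell^n\|\xi\|_\infty\le1$. The first coordinates of $f_w(y^*_c+\xi)$ and $y^*_{cw}$ differ by at most $\ell^n\|\xi\|_\infty$, so their squares differ by at most $3\ell^n\|\xi\|_\infty$. Also $|g(y^*_c+\xi)|\le4\|\xi\|_\infty$. By (10),
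$$\|f_w(y^*_c+\xi)-y^*_{cw}\|_\infty\le7\ell^{2n}\|\xi\|_\infty.$$

Let $q=\mathbb E[\mathbf 1_{\{A_1=c\}}e_X]$. Since $\|e_x\|_1=2$, (12) yields
$$0\le\langle\xi,q\rangle+14(\delta\ell^2)^n\|\xi\|_\infty$$
for all small $\xi$. Hence $\|q\|_1\le14(\delta\ell^2)^n$. This holds for every $n$, so $q=0$ and the posterior after $c$ is uniform. ∎

### C. Lower Bound Result

**Theorem 7.** *For every $\delta\in(0,1)$, the zero-sum repeated game (11) has the following properties in every Nash equilibrium, under every randomized public memory.*

*(i) At reached histories the belief is the prior, the uniform belief, or one of the three point masses.*

*(ii) Every $w\in\{-,+\}^{t-1}$ is the word of a reached open history. At every such history $h$ we have $\mathbb E[Y_t\mid h]=y^*_w$, and the belief is uniform if $t\ge2$.*

*Consequently, an equilibrium that is structured with randomized memory has $|\mathcal M_t|\ge2^{t-1}$ for all $t$.*

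*Proof.* Lemma 6 gives the claims about beliefs and about which words are reached. We show first that agent 2 follows the recursion on average, and then that he follows it exactly.

*Part 1.* For a reached open history $h$ at time $t$, put $y_h=(s_h,z_h)=\mathbb E[Y_t\mid h]$. Given $h$ and a stall $c$, let $H'$ be the next public history. It is random through agent 2's action and the lottery. By Lemma 6, all its possible values are reached.

Let agent 1 use the regular strategy whose posteriors are all uniform, except for a small posterior $\xi$ after $(h,c)$. It reaches $h$ with some probability $\alpha>0$. By (13), it earns at least
$$\tfrac12\mathbb EZ_1+\frac{\alpha\delta^t}8\big\langle\mathbb Ey_{H'}-\mathbb E[f_c(Y_t)\mid h],\ \xi\big\rangle.$$
This cannot exceed the value $0$. Taking $\xi=0$ gives $Z_1=0$ almost surely. Varying $\xi$ then gives
$$\mathbb Ey_{H'}=\mathbb E[f_c(Y_t)\mid h]. \tag{14}$$

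*Part 2.* For any random point, $\mathbb Eg(y_{H'})=g(\mathbb Ey_{H'})-\operatorname{Var}(s_{H'})$.

First take $c=0$, and let $\bar s=\mathbb E[\,|S_t|\mid h]\ge|s_h|$. The right side of (14) equals $f_0(\bar s,z_h)$. Hence
$$\mathbb Eg(y_{H'})\le\ell^2(z_h-\bar s^2)\le\ell^2g(y_h).$$
If $g(y_h)<0$, repetition gives reached open histories with $g\le\ell^{2n}g(y_h)$ for every $n$. This is impossible, since $\ell>1$ and $g\ge-4$ on $K$. So $g(y_h)\ge0$ at every reached open history.

At time $1$ we have $z_h=0$, which now forces $y_h=(0,0)$. Suppose $y_h=y^*_w$ and take $c=\pm$. As $f_c$ is affine, (14) gives $\mathbb Ey_{H'}=y^*_{wc}$. Therefore
$$0\le\mathbb Eg(y_{H'})=-\operatorname{Var}(s_{H'}).$$
So $s_{H'}$ is constant and $g(y_{H'})=0$, which means $y_{H'}=y^*_{wc}$ almost surely. This proves (ii) by induction.

The numbers $s_w$, $w\in\{-,+\}^{t-1}$, are distinct. Indeed, the sign of $s_w$ gives the last letter, and $s\mapsto(s\pm2)/3$ is injective. We thus have $2^{t-1}$ reached histories with one belief and different mixed actions. ∎

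## V. Randomized Memory with Two Types

We first specify the notion of PBE. An assessment assigns to each public history $h$ a prescription $\gamma_h(a\mid x)$ for agent 1, a mixed action for agent 2, and a belief $\pi_h$, starting from the prior. It is *consistent* if there are $\nu_{ha}\in\Delta(\mathcal X)$ with
$$\nu_{ha}(x)\sum_{x'}\pi_h(x')\gamma_h(a\mid x')=\pi_h(x)\gamma_h(a\mid x),\qquad\pi_{hab}=\sum_x\nu_{ha}(x)Q(\cdot\mid x,a,b). \tag{15}$$
Lottery outcomes leave the belief unchanged. Unlike [1], we do not require $\nu_{ha}=\pi_h$ after an action of probability zero.

A consistent assessment is a *PBE* if, from every $h$, agent 1's strategy is optimal for each current type and agent 2's is optimal given $\pi_h$. By discounting and (15), it suffices to check one-period deviations. The following lemma is standard.

**Lemma 8.** *In any game of Section II without lotteries, and for any prior, the set of PBE is nonempty and compact in the product topology.*

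*Proof.* Include the $\nu_{ha}$ in the assessment. Assessments then lie in a countable product of simplices, and rewards-to-go are continuous by discounting. Condition (15) and the one-period optimality conditions are closed. This gives compactness.

For existence, require all action probabilities to be at least some small $\eta>0$. Bayes' rule then makes beliefs continuous in the strategies. The correspondence of constrained one-period best replies has nonempty convex values and a closed graph. By the Kakutani–Glicksberg theorem [17], such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. Any limit point of the resulting assessments as $\eta\to0$ is a PBE. ∎

Storing the entire action history therefore always suffices, with $|\mathcal M_t|=(|\mathcal A||\mathcal B|)^{t-1}$. The bounds of $t-1$ bits in Theorems 4 and 7 are thus tight up to a constant factor.

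**Theorem 9.** *Every zero-sum game of Section II with $|\mathcal X|=2$ has a PBE, with beliefs satisfying (15), that is structured with a randomized memory $m_t\in\{0,1\}$. The prescriptions are time-independent functions of $(\pi_t,m_t)$. The next belief and the law of $m_{t+1}$ are time-independent functions of $(\pi_t,m_t,a_t,b_t)$.*

*Proof.* Let $E(\pi)\subset\mathbb R^2$ be the set of vectors of agent 1's rewards, indexed by her initial type, over all PBE without lotteries for the prior $\pi$. It is nonempty and compact by Lemma 8.

All Nash equilibria of a zero-sum game give the same expected reward, which we denote $\operatorname{val}(\pi)$. So $E(\pi)$ lies on the line $\langle\pi,v\rangle=\operatorname{val}(\pi)$. Let $V(\pi,0)$ and $V(\pi,1)$ be its two endpoints, which may coincide.

For each $(\pi,m)$, choose a PBE with reward vector $V(\pi,m)$. Use its first-period prescriptions at $(\pi,m)$, and after $(a,b)$ move to its second-period belief $\pi'$. Its continuation is a PBE for $\pi'$. The continuation reward vector therefore equals
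$$\lambda V(\pi',1)+(1-\lambda)V(\pi',0)$$
for some $\lambda\in[0,1]$. Draw $m'=1$ with probability $\lambda$.

This lottery preserves the expected continuation reward of each type after every pair of actions. Agent 2's continuation reward is $-\operatorname{val}(\pi')$ under either outcome. Hence the bounded functions $V(\pi,m)$ and $-\operatorname{val}(\pi)$ satisfy the two agents' Bellman equations, and the prescriptions attain the maxima. Since $\delta<1$, the resulting strategies are optimal from every history. ∎

## VI. A Concrete Example

Consider $\Gamma^\circ$ itself. By Lemma 3 with $\varepsilon=0$, in every Nash equilibrium agent 2 waits in the first period, and the belief then equals $0$ until he stops. At that belief, agent 1 plays her own type with probability $3/4$. Agent 2's mean action follows (2). Writing $\pm$ for $\pm1$, its first values are:

| $w$ | $+$ | $-$ | $++$ | $-+$ | $+-$ | $--$ |
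|---|---|---|---|---|---|---|
| $y_w$ | $1/4$ | $-1/4$ | $17/80$ | $7/48$ | $-23/80$ | $-17/48$ |

The number of values doubles in every period while the belief stays fixed.

With lotteries, two values suffice. After mean action $y$ and the outcome $(a,\text{wait})$, publicly draw the next mean action from $\{-\frac12,\frac12\}$, choosing $\frac12$ with probability $\frac12+f_a(y)$. Since (3) is affine in $y'$, agent 2 still holds type $x$ to $yx$. Starting from $y=1$, this forms a Nash equilibrium with the strategy of Lemma 1(c).

Theorem 4 applies to $\Gamma^\circ$, which is zero-sum with two types. So the bit in Theorem 9 can be neither removed nor made deterministic.

## VII. Conclusion

The structured equilibria of [1] cannot be made to exist in general by adding a finite public memory to the common belief. On an open set of games with two types, a deterministic memory needs a number of bits linear in time. In a zero-sum repeated game with three static types, the same is true with public lotteries. In zero-sum games with one informed agent and two types, one random bit suffices under a suitable choice of off-path beliefs.

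Three questions remain. We do not know whether the bound with lotteries holds on an open set of games. We also do not know whether it holds with private values, as in the public goods example of [1]. Finally, it is open whether a finite randomized memory suffices for all general-sum games with two types.
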